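# The Price of Joint Inclusion Control in Temporally-Biased Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The R-TBS algorithm of Hentschel, Haas and Tian maintains a sample of at most $n$ stream items whose inclusion probabilities decay exponentially with age. We determine how far this control extends from single items to sets. A sample has *order* $k$ if, for each $j\le k$, the probability that it contains a given set of $j$ items is exactly proportional to the product of their decayed weights. In the worst case over streams, requiring order $k$ lowers the expected sample size, relative to R-TBS, by $\Theta(1)$ for $k=2$ and by $\Theta(\sqrt{nk})$ for $3\le k\le n$. Requiring all orders lowers it by exactly $n(n-1)/(2n-1)$. The lower bounds hold even with unlimited memory. The upper bounds are attained by one-pass algorithms that store $O(k^2n)$ items for order $k$, and $n$ items for all orders. The latter algorithm, BE-TBS, is asymptotically optimal on every stream that keeps receiving items. Any other all-order sample of at most $n$ items can be coupled to be a subset of the BE-TBS sample, with failure probability exponentially small in the time between the $n$th arrival and the latest one.

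## 1 Introduction

A model that is retrained on a sample of a stream inherits the biases of that sample. Hentschel, Haas and Tian [11] proposed to prescribe the bias: an item $i$ of age $a$ has weight $w(i)=e^{-\lambda a}$, and its inclusion probability must be proportional to this weight. Their R-TBS algorithm meets this requirement with at most $n$ items. Its expected sample size is $\min(n,W)$, where $W$ is the total weight, and the variance of the size is at most $1/4$. A main attraction of the approach is that software for static data can be run on the sample unmodified.

**Sets of items:** Much of that software computes sums over pairs or larger sets. Examples are ranking losses, kernel statistics, and triangle counts in a graph of sampled edges. The matching requirement on a sample $S$ is that, for some constants $c_1,c_2,\ldots$,
$$
\Pr[A\subseteq S]=c_{|A|}\prod_{i\in A}w(i)\qquad\text{for all sets $A$ of at most $k$ items.}\tag{1}
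$$
We then say that $S$ has *order* $k$. Condition (1) says that, for $j\le k$, every plain sum over the $j$-subsets of $S$ is unbiased for the corresponding decayed sum over the stream, up to the common factor $c_j$. The constants are unconstrained, so (1) does not demand $k$-wise independence. The criterion of [11] is the case $k=1$.

**The question:** R-TBS combines two older schemes. Bernoulli time-biased sampling has every order but no size bound. Uniform reservoir sampling has every order and a size bound, but no decay. R-TBS itself does not have order 2 in general. For instance, if it accepts only one item from a batch, then no two items of that batch ever appear together. Can a better algorithm keep the property that both older schemes have, and at what cost?

**Tight bounds:** We measure cost by the loss in expected sample size relative to R-TBS, in the worst case over streams. For every $\lambda>0$ the answer is as follows.

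| Order | Worst-case loss | Items stored by our algorithm |
|---|---|---|
| $k=2$ | between $1-1/n$ and $4$ | $O(n)$ |
| $3\le k\le n$ | between $\sqrt{nk}/25$ and $11\sqrt{nk}$ | $O(k^2n)$ |
| all orders | exactly $n(n-1)/(2n-1)$ | $n$ |

Thus pairs cost a few items, triples cost about $\sqrt n$ items, and all orders together cost almost half the sample. Pairs do have another price: with unequal weights, they rule out the size stability of R-TBS (Proposition 5).

**BE-TBS:** For all orders we solve the problem stream by stream. We show that, apart from the $n$ oldest items, every admissible sample is the set of distinct items in a weighted Bose–Einstein multiset of random size at most $n$. Our algorithm BE-TBS maintains such a multiset of size exactly $n$. It therefore dominates every competitor, up to an error that vanishes as the oldest items decay.

**Organization:** Section 2 gives the model and the main theorem. Section 3 treats all orders and Section 4 treats limited order. Section 5 discusses earlier work, and Section 6 lists what remains open. The longer proofs are in the appendix.

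## 2 Setting and Prior Schemes

**Setting:** Fix $\lambda>0$ and $n\ge2$. A stream is a sequence of finite, possibly empty batches $\mathcal B_1,\mathcal B_2,\ldots$, chosen independently of the algorithm's randomness. At time $t$, the set of items seen is $U_t$, and an item of $\mathcal B_s$ has weight $w_t(i)=e^{-\lambda(t-s)}$. The total weight is $W_t$, and $C_t=\min(n,W_t)$. We often drop the subscript $t$, and we write $w_A=\prod_{i\in A}w(i)$. Algorithms use exact real arithmetic, and storage is counted between batches.

A random set $S\subseteq U_t$ is *bounded* if $|S|\le n$ with probability 1. We put $c_0=1$. A bounded sample of order $n$ has every order, with $c_j=0$ for $j>n$. Define the *worst-case loss*
$$
L(n,k)=\sup_{\text{streams},\;t}\Bigl(C_t-\sup\bigl\{\mathrm E|S| : S\subseteq U_t\text{ is bounded and has order }k\bigr\}\Bigr).
$$
The inner supremum is over all distributions, so a lower bound on $L$ applies even to an algorithm that stores the entire stream. Clearly $L(n,k)$ is nondecreasing in $k$.

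**Prior schemes:** The schemes B-TBS and T-TBS of [11] include items independently, so they have every order, but they are not bounded. R-TBS is bounded, has order 1, and has expected size $C_t$. Hence $L(n,1)=0$. When $W_t\ge n$, the R-TBS sample is called *saturated* and has exactly $n$ items.

**Theorem 1.** *For every $\lambda>0$ and $n\ge2$:*

1. *$1-1/n\le L(n,2)\le4$;*
2. *$\sqrt{nk}/25\le L(n,k)\le11\sqrt{nk}$ for $3\le k\le n$;*
3. *$L(n,n)=n(n-1)/(2n-1)$.*

*Each upper bound is achieved at all times by a one-pass algorithm.*

Part 3 is proved in Section 3.2. Parts 1 and 2 follow from Theorems 6 and 9.

## 3 Bose–Einstein TBS

For a set $V$ of items, describe a multiset by its multiplicities $m=(m_i)_{i\in V}$. Put $w^m=\prod_iw(i)^{m_i}$ and
$$
h_j(V)=\sum_{|m|=j}w^m,
$$
with $h_0=1$ and $h_j=0$ for $j<0$. For nonempty $V$, let $\mathrm{BE}_j(V)$ be the distribution giving probability $w^m/h_j(V)$ to each multiset of size $j$. Deleting one copy of each item of $A$ is a bijection from the size-$j$ multisets containing $A$ to the multisets of size $j-|A|$. So under $\mathrm{BE}_j(V)$,
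$$
\Pr[\text{every item of $A$ occurs}]=w_A\,\frac{h_{j-|A|}(V)}{h_j(V)}.\tag{2}
$$
The set of distinct items therefore has every order.

We use one standard fact. The difference $h_j^2-h_{j-1}h_{j+1}$ is the Schur polynomial $s_{(j,j)}$, which has nonnegative coefficients [14, Ch. I]. Hence, for nonempty $V$,
$$
h_{j-1}(V)/h_j(V)\ \text{ is nondecreasing in }j.\tag{3}
$$

### 3.1 The BE-TBS Algorithm

An arriving item may displace several old entries, so the algorithm needs smaller Bose–Einstein multisets as well. It keeps them all in one list $X_1,\ldots,X_n$, in which *every prefix* has the Bose–Einstein distribution. One uniform random number decides how copies of a new item are interleaved with the old list.

```
Algorithm 1: Bose–Einstein TBS (BE-TBS)
 1  h[0] ← 1;  h[1..n] ← 0;  X ← empty list
 2  for t = 1, 2, ... do
 3      for j = 1..n do h[j] ← exp(-λj) · h[j]        // decay
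 4      for each x in batch t do
 5          for j = 1..n do h[j] ← h[j] + h[j-1]      // add x
 6          ξ ← Uniform(0,1)
 7          for j = 0..n do K[j] ← min{ l ≥ 0 : h[l] ≥ ξ·h[j] }
 8          for j = 1..n do
 9              if K[j] > K[j-1] then Y[j] ← X[K[j]] else Y[j] ← x
10          X ← Y
11      output the set of distinct items in X
```

**Theorem 2.** *Whenever $U_t\ne\emptyset$, the multiset $\{X_1,\ldots,X_j\}$ has distribution $\mathrm{BE}_j(U_t)$ for every $j\le n$. The output $S_t^*$ is bounded, has every order, and satisfies*
$$
\mathrm E|S_t^*|=W_t\,\frac{h_{n-1}(U_t)}{h_n(U_t)}\ \ge\ \frac{nW_t}{W_t+n-1}\ \ge\ \frac{n}{2n-1}\,C_t.\tag{4}
$$
*The algorithm stores $n$ items and $n+1$ numbers. It uses $O(n)$ operations per item and per time step.*

*Proof.* Decay multiplies all weights by $e^{-\lambda}$. This leaves each $\mathrm{BE}_j$ unchanged and rescales $h_j$ as in line 3.

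Now let an item $x$ of weight 1 arrive, and let $h$ and $h'$ be the values before and after. Then $h'_j=h_0+\cdots+h_j$, which line 5 computes. Since $h'_j$ is nondecreasing in $j$, so is $K_j$, and $0\le K_j\le j$. For $l=K_j$, (3) gives $h'_{l+1}/h'_l\ge h'_{j+1}/h'_j$. Hence $h'_{l+1}\ge\xi h'_{j+1}$, that is, $K_{j+1}\le K_j+1$. It follows that $Y_1,\ldots,Y_j$ consists of $X_1,\ldots,X_{K_j}$ and $j-K_j$ copies of $x$.

For $l\le j$ we have $\Pr[K_j\le l]=h'_l/h'_j$, so $\Pr[K_j=l]=h_l/h'_j$. Also $K_j$ is independent of $X$. By induction, a multiset whose old part $m$ has size $l$ is produced with probability
$$
\frac{h_l}{h'_j}\cdot\frac{w^m}{h_l}=\frac{w^m}{h'_j},
$$
as required. For the first item of the stream every $K_j$ is 0, which starts the induction. Line 7 takes $O(n)$ operations because $K_j$ is monotone.

The order property and the equality in (4) follow from (2). Counting multisets of size $n$ with one marked copy, and using $w(i)\le1$, we get
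$$
nh_n=\sum_{|m|=n-1}w^m\sum_i(m_i+1)w(i)\le(W+n-1)\,h_{n-1}.
$$
This is the first inequality in (4). The second follows by considering $W\le n$ and $W\ge n$ separately. ∎

### 3.2 Optimality of BE-TBS

Suppose that $|U_t|>n$. Let $D$ consist of the $n$ oldest items, with ties broken arbitrarily, and put $V=U_t\setminus D$ and
$$
\eta_t=\frac{\sum_{i\in D}w(i)}{\max_{i\in U_t}w(i)}.
$$
If $\tau$ is the time between the $n$th arrival and the latest arrival, then $\eta_t\le ne^{-\lambda\tau}$. So $\eta_t\to0$ on every stream with infinitely many items.

**Theorem 3.** *Let $|U_t|>n$, and let $S\subseteq U_t$ be any bounded sample of order $n$.*

1. *There is a random $J\in\{0,\ldots,n\}$ such that $S\cap V$ is distributed as the set of distinct items of $\mathrm{BE}_J(V)$. Moreover, $c_a\le h_{n-a}(V)/h_n(V)$ for all $a\le n$.*
2. *If $\eta_t<1$, then $\Pr[A\subseteq S]\le\Pr[A\subseteq S_t^*]/(1-\eta_t)$ for every set $A$. In particular, $\mathrm E|S|\le\mathrm E|S_t^*|/(1-\eta_t)$.*
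3. *There is a coupling in which $S\subseteq S_t^*$ with probability at least $1-2\eta_t$.*

*Proof.* Write $h_l=h_l(V)$, and let $e_l=\sum_{B\subseteq V,\,|B|=l}w_B$. For $0\le j\le n$, choose $D_j\subseteq D$ of size $j$. By inclusion–exclusion and (1),
$$
b_j:=\frac{\Pr[D_j\subseteq S,\ S\cap V=\emptyset]}{w_{D_j}}=\sum_{l=0}^{n-j}(-1)^le_l\,c_{j+l},
$$
and $b_j\ge0$. The series $\sum_l(-1)^le_lz^l=\prod_{i\in V}(1-w(i)z)$ and $\sum_lh_lz^l$ are reciprocal. So this triangular system inverts to
$$
c_a=\sum_{j=a}^nb_jh_{j-a}=\sum_{j=0}^n(b_jh_j)\,\frac{h_{j-a}}{h_j}.
$$
The case $a=0$ shows that the nonnegative numbers $b_jh_j$ sum to 1. Take them as the distribution of $J$. By (2), the two random sets in part 1 have the same containment probabilities, and these determine the distribution. By (3), $h_{j-a}/h_j$ is largest at $j=n$. This proves part 1.

Any sample of order 1 has $c_1\max_iw(i)\le1$, so it meets $D$ with probability at most $\eta_t$. For $S_t^*$ this says that $h_n(V)\ge(1-\eta_t)h_n(U_t)$. Together with $h_{n-a}(V)\le h_{n-a}(U_t)$ and part 1, this gives part 2.

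For part 3, run Algorithm 1 on the stream with $D$ removed, and draw $J$ independently. The first $J$ list entries realize $S\cap V$, and the whole list realizes $\mathrm{BE}_n(V)$. The latter distribution is $\mathrm{BE}_n(U_t)$ conditioned on avoiding $D$, so the two can be coupled to agree except with probability $\eta_t$. Finally, $S=S\cap V$ except with probability $\eta_t$. ∎

*Proof of Theorem 1, part 3.* By (4), BE-TBS loses at most $C_t(n-1)/(2n-1)\le n(n-1)/(2n-1)$.

For the converse, let $n$ items arrive at time 1 and $n$ more at time $t$, with none in between. Then $C_t=n$ and $h_j(V)=\binom{n+j-1}{j}$, so Theorem 3 gives $c_1\le n/(2n-1)$. Since $\mathrm E|S|=c_1W_t$ and $W_t\to n$ as $t\to\infty$, the loss is at least $n(n-1)/(2n-1)-o(1)$. ∎

**A steady stream:** A large loss does not need a pause in the arrivals. Let one item arrive at each time step. Euler's identity gives $h_j(U_t)\to\prod_{l=1}^j(1-e^{-\lambda l})^{-1}$. By Theorems 2 and 3, the best possible expected size at all orders converges to
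$$
\frac{1-e^{-\lambda n}}{1-e^{-\lambda}}.
$$
For $\lambda=1/n$ this is $(1-1/e+o(1))n$, while R-TBS eventually holds $n$ items.

**Remark (a mergeable variant).** The bound $nW/(W+n-1)$ can also be achieved from $n$ independent draws with distribution $w/W$. Such draws are easy to maintain and to merge across workers.

Build a list whose $j$th entry is the $j$th draw with probability $W/(W+j-1)$, and otherwise a copy of a uniformly chosen earlier entry. This is a Pólya urn. Its multiplicities have probability $\prod_ig(w(i),m_i)/g(W,n)$, where $g(w,m)=w(w+1)\cdots(w+m-1)/m!$.

Independently for each item of weight $w$ and multiplicity $m\ge1$, output the item with probability $wm/(w+m-1)\le1$. This factor turns $g(w,m)$ into $w\,g(w,m-1)$. By Vandermonde's identity, $\Pr[A\subseteq S]=w_A\,g(W,n-|A|)/g(W,n)$ for $|A|\le n$. So the output has every order, with $c_1=n/(W+n-1)$.

A linear loss persists even when (1) is relaxed by an exponentially large factor.

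**Proposition 4.** *Let $n$ be divisible by 3, and let $1\le\Gamma\le e^{n/80}$. There are a stream and a time with $C_t=n$ at which the following holds. If $S$ is bounded and there are constants $c_j\ge 0$ with*
$$
c_{|A|}w_A\le\Pr[A\subseteq S]\le\Gamma c_{|A|}w_A\qquad\text{whenever }|A|\le2n/3,
$$
*then $\mathrm E|S|\le0.95\,n$.*

## 4 Sampling of Limited Order

### 4.1 Lower Bounds

R-TBS minimizes the variance of the sample size [11]. This stability is lost already at order 2. Put
$$
\bar w=\frac1W\sum_iw(i)^2,\qquad v=\frac1W\sum_iw(i)\bigl(w(i)-\bar w\bigr)^2.
$$

**Proposition 5.** *If $S$ has order 2 and $\mu=\mathrm E|S|\ge1$, then $\operatorname{Var}|S|\ge\mu(\mu-1)^2v/W^2$.*

*Proof.* Let $\pi_i=\Pr[i\in S]$, so that $\Pr[i,j\in S]=\kappa\pi_i\pi_j$ for $i\ne j$, where $\kappa=c_2/c_1^2$. We have $\kappa\mu^2\ge\mathrm E[|S|(|S|-1)]\ge\mu^2-\mu$, so $\kappa\ge(\mu-1)/\mu$.

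The inclusion indicators have covariance matrix $\operatorname{diag}(\pi_i-\kappa\pi_i^2)+(\kappa-1)\pi\pi^{\mathsf T}$. Put $a_i=\pi_i-c_1\bar w$, $X=\sum_{i\in S}a_i$, and $T=\sum_i\pi_ia_i^2=\mu^3v/W^2$. Since $\sum_ia_i\pi_i=0$, we obtain $\operatorname{Var}X\le T$ and $\operatorname{Cov}(|S|,X)=-\kappa T$. The Cauchy–Schwarz inequality gives $\operatorname{Var}|S|\ge\kappa^2T$. ∎

In particular, a saturated R-TBS sample never has order 2 unless all weights are equal. For a constant batch size, $v$ tends to $p/\bigl((1+p)^2(1+p+p^2)\bigr)$, where $p=e^{-\lambda}$. This is close to $1/12$ for slow decay, and the variance is then $\Omega(n)$ whenever $\mu$ and $W$ are both $\Theta(n)$.

Large variance need not mean a large loss, because it can come from rare, very small samples. This escape works at order 2 but not at order 3.

**Theorem 6.** *$L(n,2)\ge1-1/n$, and $L(n,k)\ge\sqrt{nk}/25$ for $3\le k\le n$.*

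The difficulty is that the constants $c_j$ are free. The proof uses a nonnegative polynomial of degree up to $k$ in the inclusion indicators. It is chosen so that, in a limit, its expectation involves only three consecutive constants.

### 4.2 The $k$-TBS Algorithm

The matching algorithm uses two tools. Define $\varphi_2(\mu)=\mu+2$, and $\varphi_k(\mu)=(\sqrt\mu+2.7\sqrt k)^2$ for $k\ge3$.

**Lemma 7 (rounding).** *Let $k\ge2$, and let $x\in[0,1]^I$ with $I$ finite. There is a random set $\mathrm{Round}(x)\subseteq I$ that contains each set $A$ with $|A|\le k$ with probability $\prod_{i\in A}x_i$, and whose size never exceeds $\varphi_k(\sum_ix_i)$.*

**Lemma 8 (splitting).** *For $0<\mu\le1/(2k)$, there is a random $M\in\{1,\ldots,k\}$ such that*
$$
\mathrm E\Bigl[\frac{M(M-1)\cdots(M-j+1)}{M^j}\Bigr]=\mu^{j-1}\qquad(1\le j\le k).
$$

Suppose that $n>4$ if $k=2$, and that $\sqrt n>5.4\sqrt k$ if $k\ge3$. Set $n'=n-4$ or $n'=(\sqrt n-5.4\sqrt k)^2$ respectively, so that $\varphi_k(\varphi_k(n'))=n$. The target inclusion probabilities are
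$$
\pi_t(i)=\rho_tw_t(i),\qquad\rho_t=\min(1,n'/W_t),
$$
with $\rho_t=1$ when $W_t=0$. The algorithm partitions $U_t$ into *groups*. For a group $g$ it stores only the mass $\mu_g=\sum_{i\in g}\pi_t(i)$, whether $g$ is a singleton, and $k$ independent draws from $g$ with distribution $\pi_t/\mu_g$.

**Algorithm 2 ($k$-TBS).** At each time $t$:

1. Multiply all masses by $e^{-\lambda}\rho_t/\rho_{t-1}$. Add each new item as a singleton group.
2. While two groups each have mass at most $1/(4k)$, merge two such groups, chosen by a deterministic rule. Independently for each $l\le k$, keep the $l$th draw of one of the two, chosen in proportion to mass.
3. Select a set of groups $R=\mathrm{Round}((\mu_g)_g)$.
4. For a singleton $\{i\}\in R$, set $y_i=1$. For every other $g\in R$, independently draw $M$ from Lemma 8 with $\mu=\mu_g$, and for $i\in g$ let $y_i$ be the fraction of the first $M$ draws that equal $i$. All other $y_i$ are 0.
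5. Output $S_t=\mathrm{Round}(y)$.

**Theorem 9.** *Under the above conditions on $n$ and $k$, the output of $k$-TBS is bounded, has order $k$, and has expected size $\min(n',W_t)$. The algorithm stores $O(k^2n)$ items and numbers between batches.*

The loss of $k$-TBS is at most $n-n'$. This equals 4 for $k=2$ and is at most $10.8\sqrt{nk}$ for $k\ge3$. If the conditions on $n$ fail, then $n\le4$ or $n\le5.4\sqrt{nk}$ respectively, and BE-TBS already meets the stated bounds. This completes the proof of Theorem 1.

## 5 Related Work

**Time-biased and unequal-probability sampling:** The closest work is R-TBS [11], with its extensions to other decay functions [12] and to arbitrary weights [13]. These control the inclusion probabilities of single items. VarOpt [7] also bounds joint probabilities from above by products of marginals, but does not prescribe them. Conditional Poisson sampling [10] makes $\Pr[S=A]$ proportional to $w_A$, whereas (1) concerns $\Pr[A\subseteq S]$.

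Ting [16] and Ahmed, Duffield and Rossi [1] obtain unbiased estimates of higher-order statistics from bounded samples by reweighting with random thresholds. Our lower bounds do not apply to such estimators, because they concern samples used without reweighting. We know of no earlier bounds on the cost of (1) for $k\ge2$.

**Bose–Einstein distributions:** $\mathrm{BE}_n$ is the stationary distribution of a closed queueing network [9]. The recursion for $h_j$ and the single-item case of (2) appear in Buzen [6]. The first inequality in (4) is the balanced job bound of Zahorjan et al. [17]. Monotonicity of $\mathrm{BE}_j$ in $j$ is an instance of Efron's theorem [8]. Antal and Tillé [2] studied the equal-weight case as a sampling design. What we add is the converse in Theorem 3, which forces this distribution, and its use as a time-biased reservoir.

**Bounded independence:** The scale $\sqrt{nk}$ is familiar for $k$-wise independent uniform bits, and Boppana, Håstad, Lee and Viola [5] construct such bits with sums confined to that scale. Theorem 6 shows that the much weaker condition (1) already forces it. The proof of Lemma 7 combines two known techniques. One is duality with hypercontractivity, as in Austrin and Håstad [3]. The other is bit-by-bit rounding, as in Beck and Spencer [4].

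## 6 Conclusion

Under a hard size bound, the inclusion guarantee of R-TBS extends to pairs at a worst-case cost of $\Theta(1)$ items. It extends to sets of size up to $k\ge3$ at a cost of $\Theta(\sqrt{nk})$ items, and to all sets at a cost of exactly $n(n-1)/(2n-1)$ items. For all orders, BE-TBS is also asymptotically optimal on each stream that keeps receiving items.

For limited order, our bounds are tight only in the worst case and concern exact proportionality. We have not determined how that loss shrinks when $W_t\gg n$. Nor have we optimized the running time of $k$-TBS, or shown that its storage can be reduced to $n$ items.

## Appendix A: Proofs

The lower bounds below use streams with two nonempty batches. The *old* items arrive at time 1 and the *fresh* items at time $t$. At time $t$ their weights are $\omega=e^{-\lambda(t-1)}$ and 1, and $\omega\to0$ as $t\to\infty$.

**Proof of Proposition 4.** Put $j=n/3$. Use $n$ old and $n$ fresh items, and let $N$ count the fresh items in $S$. Considering sets of fresh items shows that $c_1,c_j\le1$.

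Fix a set $A$ of $j$ old items. If $A\subseteq S$, then $N\le2j$. Hence
$$
\binom{3j}{j}c_{2j}\,\omega^j\le\mathrm E\Bigl[1_{A\subseteq S}\binom Nj\Bigr]\le\binom{2j}{j}\Gamma c_j\,\omega^j,
$$
so $c_{2j}\le\Gamma(2/3)^j$. Since $N\le3j$, we have $\binom N{2j}/\binom{3j}{2j}\ge\bigl((N-2j)_+/j\bigr)^{2j}$. Jensen's inequality now gives
$$
\Bigl(\frac{\mathrm E(N-2j)_+}{j}\Bigr)^{2j}\le\mathrm E\binom N{2j}\Big/\binom{3j}{2j}\le\Gamma c_{2j}\le\Gamma^2(2/3)^j.
$$
Thus $\mathrm EN\le2j+je^{3/80}\sqrt{2/3}<2.848\,j$. The old items add at most $\Gamma n\omega$ to the expected size. For large $t$ the total is below $2.85\,j=0.95\,n$. ∎

**Proof of Theorem 6.**

*Order 2.* Use one old item $d$ and $n$ fresh items, and let $N$ count the fresh items in $S$. We may assume $c_1>0$. Since $\operatorname{Var}N\ge0$,
$$
(n-1)c_2\ge c_1(nc_1-1).
$$
If $d\in S$, then $N\le n-1$, so $nc_2\omega\le(n-1)c_1\omega$. Combining these gives $nc_1\le1+(n-1)^2/n=n-1+1/n$. Also $\mathrm E|S|\le nc_1+\omega$. Letting $t\to\infty$ gives $L(n,2)\ge1-1/n$.

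*Order $k\ge3$: the stream.* Write $\delta=L(n,k)$. Let $r,s$ be positive integers with
$$
2r+1\le k,\qquad r(2s^2+s)\le n,\qquad\theta:=1-\frac{\delta+r+1}{n}>0.
$$
We shall prove that
$$
\delta\ge r(\beta\theta^2-\alpha),\qquad\text{where }\alpha=\frac{s}{2s+1},\quad\beta=\frac{2s(s+1)}{2s+1}.\tag{5}
$$
Form $r$ disjoint blocks, each with $s^2$ fresh items and $\lfloor(s^2+s)/\omega\rfloor$ old items. Add $n-r(2s^2+s)$ further fresh items. Then $W_t\to n$.

For each $t$, take a bounded sample $S$ of order $k$ with $\mathrm E|S|\ge C_t-\delta-1/t$. Adding a fresh item to a set of $j$ old items shows that $c_{j+1}\le c_j$ for $j<k$ and large $t$. So all the constants lie in $[0,1]$, and along a subsequence they converge. The limits satisfy $c_1\ge1-\delta/n$.

*The test polynomial.* In block $g$, let $N_g$ and $Y_g$ count the sampled old and fresh items, and put $Z_g=N_g-Y_g$. Let
$$
F=(n-|S|)\prod_{g=1}^rZ_g^2.
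$$
This is a polynomial of degree at most $k$ in the inclusion indicators, and $\mathrm EF\ge0$ because $S$ is bounded.

For $u\in[0,1]$, let $\mathrm E_u$ denote expectation when items are included independently with probabilities $u\,w(i)$. Expand $F$ in multilinear monomials. This shows that $\mathrm E_uF$ is a polynomial in $u$ of degree at most $k$, and that $\mathrm EF$ is obtained from it by replacing each $u^j$ with $c_j$.

As $t\to\infty$ under $\mathrm E_u$, the count $N_g$ converges in all moments to a Poisson variable of mean $(s^2+s)u$. The count $Y_g$ is binomial with parameters $s^2$ and $u$. In the limit, dropping the subscript $g$,
$$
\mathrm E_uZ=su,\qquad\mathrm E_uZ^2=(s^2+s)u+s^2u(1-u)+s^2u^2=(2s^2+s)u.
$$
Writing $\kappa_3$ for the third central moment, we also have
$$
\begin{aligned}
\operatorname{Cov}_u(N,Z^2)&=\kappa_3(N)+2\,\mathrm E_uZ\operatorname{Var}_uN=(s^2+s)u(1+2su),\\
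\operatorname{Cov}_u(Y,Z^2)&=\kappa_3(Y)-2\,\mathrm E_uZ\operatorname{Var}_uY=s^2u(1-u)(1-2u-2su).
\end{aligned}
$$
These two covariances sum to $(2s^2+s)\,u\,(1-\alpha u+\beta u^2)$. The blocks are independent and $\mathrm E_u|S|\to nu$, so
$$
\mathrm E_uF\ \longrightarrow\ (2s^2+s)^r\,u^r\bigl[n-nu-r(1-\alpha u+\beta u^2)\bigr].
$$
For polynomials of bounded degree, pointwise convergence on $[0,1]$ implies convergence of the coefficients. Therefore the limiting constants satisfy
$$
(n-r)\,c_r\ge(n-r\alpha)\,c_{r+1}+r\beta\,c_{r+2}.\tag{6}
$$

*Comparing the constants.* Let $0\le j\le r$, so that $j+2\le k$. Take a set $A$ of $j$ old items, and put $T=|S\setminus A|$ and $W'=W_t-j\omega$. For finite $t$, condition (1) gives
$$
\mathrm E[1_{A\subseteq S}T]=\omega^jc_{j+1}W',\qquad\mathrm E[1_{A\subseteq S}T^2]\le\omega^j\bigl(c_{j+1}W'+c_{j+2}W'^2\bigr).
$$
Apply the Cauchy–Schwarz inequality, cancel $\omega^{2j}$, and pass to the limit. The result is
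$$
nc_{j+1}^2\le c_j(c_{j+1}+nc_{j+2}).
$$
Put $x_j=c_{j+1}/c_j$. If $c_j$ and $c_{j+1}$ are positive, the last inequality says that $x_{j+1}\ge x_j-1/n$. By induction from $x_0=c_1$, the ratios are well defined and
$$
1\ge x_j\ge1-\frac{\delta+j}{n}\ge\theta>0\qquad(0\le j\le r+1).
$$
Dividing (6) by $c_r$ gives
$$
n-r\ge nx_r-r\alpha x_r+r\beta x_rx_{r+1}\ge n-\delta-r-r\alpha+r\beta\theta^2,
$$
which is (5).

*Choice of parameters.* If $n\le20$, then $\delta\ge1-1/n\ge n/25\ge\sqrt{nk}/25$.

Let $n>20$, and suppose that $\delta<\sqrt{nk}/25\le n/25$. Take $r=\lceil k/10\rceil$. Then $2r+1\le k$ and $r+1\le n/5$, so $\theta\ge0.76$. Take the largest integer $s$ with $2s^2+s\le n/r$. Then $s\ge1$ and $n/r<2(s+1)^2+(s+1)\le10s^2$. Moreover,
$$
\beta\theta^2-\alpha\ge s\cdot\frac{1.1552\,s+0.1552}{2s+1}\ge0.43\,s.
$$
Now (5) gives $\delta\ge0.43\sqrt{nr/10}\ge0.043\sqrt{nk}$, a contradiction. ∎

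**Proof of Lemma 7.** We first show that, for each $m\ge1$, there are $k$-wise independent uniform signs $\sigma_1,\ldots,\sigma_m$ whose sum never exceeds $2$ if $k=2$, or $\sqrt{5km}$ if $k\ge3$.

*Signs for $k=2$.* Let $m$ be odd. With probability $1/(m+1)$, make all the signs negative. Otherwise choose uniformly among the sign vectors with sum 1. The sum has mean 0 and second moment $m$. By exchangeability, the signs are uniform and pairwise uncorrelated, hence pairwise independent. For even $m$, use $m+1$ signs and discard one.

*Signs for $k\ge3$.* Let $G$ be the set of sign vectors with sum at most $\sqrt{5km}$. By Hoeffding's inequality, its complement has uniform measure at most $e^{-5k/2}$.

Suppose that no suitable distribution is supported on $G$. Then the origin lies outside the convex hull of the vectors $(\prod_{i\in T}\sigma_i)_{1\le|T|\le k}$, $\sigma\in G$. A separating hyperplane gives a multilinear polynomial $f$ of degree at most $k$ that has no constant term and is strictly positive on $G$.

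Under the uniform measure, every polynomial of degree at most $k$ satisfies $\|f\|_2\le e^k\|f\|_1$ [15, Theorem 9.22]. Since $\mathrm Ef=0$ and $f$ can be negative only outside $G$,
$$
\|f\|_1=2\,\mathrm E\max(-f,0)\le2e^{-5k/4}\|f\|_2\le2e^{-k/4}\|f\|_1<\|f\|_1.
$$
This is a contradiction.

*Rounding.* Put $\mu=\sum_ix_i$. Choose an integer $b\ge1$ so large that $\lfloor\varphi_k(\mu+|I|2^{-b})\rfloor=\lfloor\varphi_k(\mu)\rfloor$. Round the coordinates independently, and without bias, to adjacent multiples of $2^{-b}$.

Then, for $l=b,b-1,\ldots,1$, take the coordinates that are odd multiples of $2^{-l}$, and add to each $2^{-l}$ times its own sign from a fresh family as above. Coordinates stay in $[0,1]$ and end in $\{0,1\}$. Each stage preserves the conditional expectation of every product of at most $k$ distinct coordinates. Let $\mathrm{Round}(x)$ be the set of coordinates that end at 1.

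For $k=2$, the stages raise the total by at most $\sum_{l\ge1}2\cdot2^{-l}=2$. For $k\ge3$, let $z$ be the total before stage $l$. At most $2^lz$ coordinates are odd multiples of $2^{-l}$, so $z$ grows by at most $2^{-l/2}\sqrt{5kz}$. Hence $\sqrt z$ grows by at most $\frac12\,2^{-l/2}\sqrt{5k}$. Summed over all stages, this is less than
$$
\frac{\sqrt{5k}}{2(\sqrt2-1)}<2.7\sqrt k.
$$
In both cases the final total is an integer no greater than $\varphi_k(\mu+|I|2^{-b})$. By the choice of $b$, it is at most $\varphi_k(\mu)$. ∎

**Proof of Lemma 8.** Write $\Pr[M=m]=Q_m\,m^m/m!$. The required equations become
$$
Q_j+\sum_{m=j+1}^kQ_m\,\frac{m^{m-j}}{(m-j)!}=\mu^{j-1}\qquad(1\le j\le k).
$$
Solve them in the order $j=k,k-1,\ldots,1$. If $0\le Q_m\le\mu^{m-1}$ for all $m>j$, then the sum lies between 0 and $\mu^{j-1}(e^{k\mu}-1)\le\mu^{j-1}$. So $0\le Q_j\le\mu^{j-1}$, and by induction all the probabilities are nonnegative. The equation for $j=1$ says that they sum to 1. ∎

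**Proof of Theorem 9.**

*The stored state.* Since $W_t\ge e^{-\lambda}W_{t-1}$, the factor in step 1 is at most 1. Thus every non-singleton group always has mass at most $1/(2k)$, and every singleton has mass at most 1.

The partition and the masses are deterministic. A common rescaling leaves the distribution within each group unchanged. Step 2 produces independent draws with the correct distribution on the merged group. After step 2, at most one group has mass at most $1/(4k)$. The total mass is at most $n$, so there are at most $4kn+1$ groups, each holding $k$ draws.

*The size bound.* Each selected group contributes exactly 1 to $\sum_iy_i$, and every $y_i$ lies in $[0,1]$. Two applications of Lemma 7 give
$$
|S_t|\le\varphi_k(|R|)\le\varphi_k(\varphi_k(n'))=n.
$$

*Inclusion probabilities.* Let $g$ be a non-singleton group, and let $B\subseteq g$ have $j$ items, where $1\le j\le k$. The product $M^j\prod_{i\in B}y_i$ counts the ways to assign to each $i\in B$ a position among the first $M$ draws that holds $i$. These positions are necessarily distinct. By Lemma 8,
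$$
\mathrm E\Bigl[\prod_{i\in B}y_i\Bigm|g\in R\Bigr]=\mu_g^{\,j-1}\prod_{i\in B}\frac{\pi_t(i)}{\mu_g}=\frac1{\mu_g}\prod_{i\in B}\pi_t(i).
$$
The outer two expressions are also equal when $B=g$ is a singleton.

A set $A$ with $|A|\le k$ meets at most $k$ groups. By Lemma 7, these are all selected with probability equal to the product of their masses. Given $R$, the values of $y$ on different groups are independent. Applying Lemma 7 once more,
$$
\Pr[A\subseteq S_t]=\mathrm E\prod_{i\in A}y_i=\prod_{i\in A}\pi_t(i)=\rho_t^{|A|}w_A.
$$
So $S_t$ has order $k$, and $\mathrm E|S_t|=\rho_tW_t=\min(n',W_t)$. ∎
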